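# Internal Approximation of First Order Lipschitz Hamilton–Jacobi Equations in Hilbert Spaces: the Optimal Error with $k$ Successive Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite-dimensional approximations of $v_t+\langle Ax,\nabla v\rangle+F(x,\nabla v)=0$ in a separable Hilbert space, where $A$ generates a strongly continuous semigroup and $F$ and the terminal datum satisfy Lipschitz conditions. No convexity, compactness or weak continuity is assumed, so the Galerkin method may converge to a wrong function. We cut the time interval into $k$ pieces, give each piece its own subspace, and let the $k$ dimensions tend to infinity one after the other. The error is then at most $Ck^{-1/2}$, for every stable discretization of $A$ which converges together with its adjoint. This order is optimal: for $A=0$ and one explicit Hamiltonian, every method based on $k$ successive limits of finite-dimensional computations has worst-case error at least $ck^{-1/2}$. For $A=0$ and $F$ independent of $x$, the optimal worst-case order in the class $C^{1,\nu}$ is $k^{-(1+\nu)/2}$. It is $1/k$ for the Hamiltonian $\|p\|-\|q\|$ on a product of two infinite-dimensional spaces, so that no finite number of limits solves even this equation.

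**Key words:** Hamilton–Jacobi equations in Hilbert spaces, approximation schemes, differential games, solvability complexity index

**AMS Subject Classifications:** 49L25, 35R15, 65J15, 49N70

## 1 Introduction

Dynamic programming for control problems and differential games with distributed parameters leads to equations of the form

$$\begin{cases} v_t+\langle Ax,\nabla v\rangle+F(x,\nabla v)=0 & \text{in } [0,T[\,\times H\\ v(T,x)=\Phi(x)\end{cases}\tag{1.1}$$

where $H$ is a Hilbert space. An internal approximation replaces $H$ by a finite-dimensional subspace $H_n$ and $A$ by an operator $A_n$ on $H_n$:

$$w_t+\langle A_nx,\nabla w\rangle+F(x,\nabla w)=0,\qquad x\in H_n.\tag{1.1$_n$}$$

Such reductions were used by Barbu and Da Prato [1] for convex Hamiltonians, and by Crandall and Lions [7] under weak continuity assumptions. Crandall and Lions also showed ([7], part III) that the solutions of $(1.1_n)$ may converge to a function which does not solve (1.1). Ferretti [10] proved convergence of value functions for linear control problems whose trajectories are approximated uniformly in the control. In section 6 of that paper he asked whether the technique extends to Hamilton–Jacobi equations of general form. Later work includes Galerkin approximations of nonlinear control problems [4] and neural Galerkin methods [5].

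We answer this question for first order equations with Lipschitz data, by finding the best accuracy obtainable with a given number of passages to the limit.

First, we divide $[0,T]$ into $k$ equal intervals and solve $(1.1_n)$ on the $j$-th one with $n=n_j$. Let $n_k\to\infty$, then $n_{k-1}\to\infty$, and so on. If the discretization of $A$ is stable and converges together with its adjoint, the remaining error is at most $Ck^{-1/2}$ (theorem 3.1).

Second, no method has a better order in general. This is our main result (theorem 4.2). For $A=0$, $T=1$ and one Lipschitz Hamiltonian $F(p)$, any $k$ successive limits of finite-dimensional computations leave a worst-case error of at least $1/(16\sqrt{k+2})$ on 1-Lipschitz data. The computations may be adaptive, non-monotone and arbitrarily expensive.

Third, for $A=0$ and $F=F(p)$, the optimal worst-case order in the class $C^{1,\nu}$ is $k^{-(1+\nu)/2}$. It stays at $1/k$ for an indefinite quadratic form with infinitely many squares of each sign.

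Counting successive limits is the subject of the solvability complexity index of Hansen [11], [3]. In that language, the well-posed problems of theorems 4.2 and 5.1(b) have infinite index. Equally, they have no formula of Hopf–Lax type with finitely many infima and suprema, in the sense made precise in section 4.

Several tools are borrowed. The order $h^{1/2}$ for monotone time discretizations is classical [8], [19], and lemma 2.2 is a form of the extremal shift of Krasovskii and Subbotin [14]. Lower bounds on the number of limits through alternating quantifiers and descriptive set theory appear in [3], [6]. The new point is to encode $k$ quantifiers in a fixed equation with a gap as large as $k^{-1/2}$.

Section 2 contains the assumptions and a comparison lemma. Sections 3 and 4 prove the upper and the lower bound, and section 5 treats smoother Hamiltonians. Section 6 gives a counterpart of the lower bound in $\mathbb R^n$ and two examples.

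## 2 The Hamilton–Jacobi Equation and Its Approximation

Let $H$ be a real separable Hilbert space. We assume that, for some constants $K,L\ge1$:

$$A\text{ generates a strongly continuous semigroup, and }\|e^{tA}\|\le K\text{ on }[0,T];\tag{h1}$$

$$|F(x,p)-F(x,q)|\le L\|p-q\|;\tag{h2a}$$

$$|F(x,p)-F(y,p)|\le L(1+\|p\|)\|x-y\|;\tag{h2b}$$

$$|\Phi(x)-\Phi(y)|\le L_\Phi\|x-y\|.\tag{h2c}$$

Since $A$ is unbounded, we define the solution as a value function, using the game of Evans and Souganidis [9]. For $\psi$ bounded on bounded sets, let

$$S(h)\psi(x)=\inf_\beta\sup_q\Big\{\int_0^h\big[F(y(s),q(s))-\langle q(s),b(s)\rangle\big]ds+\psi(y(h))\Big\}.\tag{2.1}$$

Here $q$ ranges over bounded measurable $H$-valued functions. The strategy $\beta$ is a nonanticipating map which assigns to $q$ a measurable $b$ with $\|b(s)\|\le L$, and $y$ is the mild solution of $y'=Ay+b$, $y(0)=x$.

The operators $S(h)$ are monotone and commute with the addition of constants. They satisfy the Dynamic Programming Principle $S(h+h')=S(h)S(h')$, whose proof in [9] uses only concatenation of controls and strategies. The *solution* of (1.1) is $v(t,\cdot)=S(T-t)\Phi$. We check below that this agrees with the usual notions.

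Given $M>0$, we set

$$E_h(x,p)=\int_0^hF\big(e^{sA}x,e^{(h-s)A^*}p\big)ds,$$

$$G_h^+\psi(x,p)=E_h(x,p)+\sup_{\|z\|\le Mh}\big[\psi(e^{hA}x+z)-\langle p,z\rangle\big]+M(1+\|p\|)h^2,$$

$$G_h^-\psi(x,p)=E_h(x,p)+\inf_{\|z\|\le Mh}\big[\psi(e^{hA}x+z)-\langle p,z\rangle\big]-M(1+\|p\|)h^2.$$

The next inequalities are a variant of those defining Subbotin's minimax solutions [20].

**Lemma 2.1** *Assume (h1), (h2) and $M\ge K^2L^2$. Then, for $h\le T$ and all $x,p\in H$,*

$$G_h^-\psi(x,p)\le S(h)\psi(x)\le G_h^+\psi(x,p).\tag{2.2}$$

**Proof:** Put $p(s)=e^{(h-s)A^*}p$ and $z=y(h)-e^{hA}x$. Then $\|y(s)-e^{sA}x\|\le KLs$ and $\langle p,z\rangle=\int_0^h\langle p(s),b(s)\rangle ds$. The payoff in (2.1) therefore equals

$$\int_0^h\big[F(y,q)+\langle p(s)-q,b\rangle\big]ds+\big[\psi(e^{hA}x+z)-\langle p,z\rangle\big].$$

The control $q=p(\cdot)$ makes the integrand equal to $F(y(s),p(s))$. The strategy $b=L(q-p(s))/\|q-p(s)\|$, with $b=0$ where $q=p(s)$, makes it at most $F(y(s),p(s))$, by (h2a). By (h2b), replacing $y(s)$ with $e^{sA}x$ changes this quantity by at most $K^2L^2(1+\|p\|)h$. ∎

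**Lemma 2.2** *Assume (h1), (h2), and let $kh\le T$. Let $w_j,w_j'$ $(0\le j\le k)$ be real functions on $H$ such that $w_k=w_k'$ has Lipschitz constant $\Lambda$ and*

$$w_j(x)\le G_h^+w_{j+1}(x,p),\qquad w_j'(x)\ge G_h^-w_{j+1}'(x,p)\tag{2.3}$$

*for all $j<k$ and $x,p\in H$. Then*

$$w_0(x)-w_0'(x')\le C\big(\|x-x'\|+\sqrt h\big),$$

*where $C$ depends only on $K,L,T,\Lambda,M$. If $A=0$ and $F=F(p)$, then (2.3) is needed only for $\|p\|\le\Lambda$.*

**Proof:** Let $\chi(z)=(\|z\|^2+h)^{1/2}$. Its gradient is bounded by 1 and has Lipschitz constant $h^{-1/2}$. Let $m$ solve $-m'=L(1+Km)$ with $m(kh)=\Lambda$, and put

$$\Psi_j(z)=\Lambda\chi\big(e^{(k-j)hA}z\big)+\int_{jh}^{kh}|m'(s)|\,\chi\big(e^{(s-jh)A}z\big)ds.$$

We prove by backward induction that

$$w_j(x)-w_j'(x')\le\Psi_j(x-x')+C_1(k-j)h^{3/2}.\tag{2.4}$$

This is clear for $j=k$. Assume it for $j+1$, and set $\xi=x-x'$ and $p=\nabla\Psi_{j+1}(e^{hA}\xi)$. By the semigroup law,

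$$\|e^{(h-s)A^*}p\|\le Km((j+1)h)\le Km(jh+s)\qquad(0\le s\le h).$$

Hence (h2b) gives

$$E_h(x,p)-E_h(x',p)\le\int_0^h|m'(jh+s)|\,\|e^{sA}\xi\|ds\le\Psi_j(\xi)-\Psi_{j+1}(e^{hA}\xi).$$

The gradient of $\Psi_{j+1}$ has Lipschitz constant at most $K^2m(0)h^{-1/2}$. Thus, for $\|z\|,\|z'\|\le Mh$,

$$w_{j+1}(e^{hA}x+z)-w'_{j+1}(e^{hA}x'+z')-\langle p,z-z'\rangle\le\Psi_{j+1}(e^{hA}\xi)+\big[2K^2M^2m(0)+C_1(k-j-1)\big]h^{3/2}.$$

Subtracting the two inequalities (2.3) with this $p$, we obtain (2.4) with $C_1=2K^2M^2m(0)+2M(1+Km(0))\sqrt T$. The case $j=0$ is the assertion. If $A=0$ and $F=F(p)$, the same proof works with $m\equiv\Lambda$, and then $\|p\|\le\Lambda$. ∎

Applying the lemma to $w_j=w_j'=S(t-jh)\psi$, with $h=t/k\to0$, shows that $S(t)\psi$ is Lipschitz continuous if $\psi$ is. The constant depends only on $K,L,T$ and that of $\psi$.

**Remark** By lemma 2.2, $v$ is the only function with terminal value $\Phi$ which satisfies (2.2), for some $M$, between any two times $t$ and $t+h$.

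If $A$ is bounded, let a $C^1$ function touch $v$ from above or below, take $p$ equal to its spatial gradient there, and let $h\to0$ in (2.2). This gives the viscosity inequalities, so $v$ is the viscosity solution of [7].

For general $A$, consider a game with dynamics $y'=Ay+f(y,a,b)$ and running cost $g$. Let the action spaces be separable, $f$ and $g(0,\cdot,\cdot)$ bounded, and $f,g$ continuous and uniformly Lipschitz in $y$. The computation of lemma 2.1 applies to its lower value, with $F=\sup_a\inf_b[\langle f,p\rangle+g]$ and a larger $M$. That value is therefore $v$. This includes the finite horizon value functions of [10].

We denote by $\mathcal D$ the set of functions on $H$ with Lipschitz constant at most 1.

**Lemma 2.3** *Let $A=0$, let $F=F(p)$ be Lipschitz continuous, and let $\psi\in\mathcal D$. Then $S(t)\psi\in\mathcal D$. Moreover:*

*i) if $\tilde S$ corresponds to another such Hamiltonian $\tilde F$, then $|S(t)\psi-\tilde S(t)\psi|\le t\sup_{\|p\|\le1}|F-\tilde F|$;*

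*ii) if $Q\subset H\times\mathbb R$ is nonempty, bounded and convex, and $F(p)\ge\inf_{(a,c)\in Q}[\langle a,p\rangle+c]$ for $\|p\|\le1$, then*

$$S(t)\psi(x)\ge\inf_{(a,c)\in Q}[\psi(x+ta)+tc].$$

*The same holds with $\le$ and $\sup$ in place of $\ge$ and $\inf$.*

**Proof:** The first claim holds because $S(t)$ commutes with translations. Let $h=t/k$ and $w_j'=S(t-jh)\psi$. For i), let $\delta$ be the supremum in the statement and take $w_j=\tilde S(t-jh)\psi-\delta(t-jh)$. For ii), take

$$w_j(x)=\inf_Q[\psi(x+(t-jh)a)+(t-jh)c].$$

By convexity this equals $\inf_Q[w_{j+1}(x+ha)+hc]$. In both cases (2.3) holds for $\|p\|\le1$ and $M$ large. We apply lemma 2.2 and let $k\to\infty$. The opposite inequalities are symmetric. ∎

We turn to the discretization. Let $H_n$ be finite-dimensional subspaces with orthogonal projections $P_n$, and let $A_n$ be linear operators on $H_n$. We assume that, for $t\in[0,T]$ and $x\in H$:

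$$\|e^{tA_n}\|\le K,\qquad e^{tA_n}P_nx\to e^{tA}x;\tag{h3a}$$

$$e^{tA_n^*}P_nx\to e^{tA^*}x.\tag{h3b}$$

If $A-\lambda I$ is dissipative for some $\lambda$, such operators exist whenever $P_n\to I$ strongly: one compresses to $H_n$ a Yosida approximation whose parameter grows slowly enough.

For a Lipschitz function $\psi$ on $H$, let $w$ be the viscosity solution of $(1.1_n)$ on $[0,h]$ with $w(h,\cdot)=\psi|_{H_n}$. We set $S_n(h)\psi(x)=w(0,P_nx)$ for $x\in H$.

## 3 The Restarted Scheme

Given $k$, put $h=T/k$ and

$$v_{n_1\dots n_k}=S_{n_1}(h)S_{n_2}(h)\cdots S_{n_k}(h)\Phi.\tag{3.1}$$

When all the indices are equal, this is the ordinary Galerkin method. We write $\operatorname{LIMSUP}$ for $\limsup_{n_1\to\infty}\cdots\limsup_{n_k\to\infty}$, so that the last time interval is refined first.

**Theorem 3.1** *Assume (h1)–(h3). There is $C$, depending only on $K,L,L_\Phi,T$, such that for every $k\ge1$ and every compact set $\mathcal K\subset H$,*

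$$\operatorname{LIMSUP}\ \max_{x\in\mathcal K}|v_{n_1\dots n_k}(x)-v(0,x)|\le\frac C{\sqrt k}.$$

**Proof:** An upper limit commutes with a finite maximum. By taking finite nets, an iterated upper limit of equi-Lipschitz functions therefore commutes with the maximum over a compact set.

Lemmas 2.1 and 2.2 hold in $H_n$ with constants independent of $n$. For fixed $k$, the functions $S_{n_{j+1}}(h)\cdots S_{n_k}(h)\Phi$ are thus equi-Lipschitz and uniformly bounded on bounded sets. Define $w_k=\Phi$ and

$$w_j(x)=\limsup_{n_{j+1}\to\infty}\cdots\limsup_{n_k\to\infty}S_{n_{j+1}}(h)\cdots S_{n_k}(h)\Phi(x).$$

These functions are Lipschitz continuous.

Fix $x,p\in H$ and $n=n_{j+1}$. Lemma 2.1 in $H_n$, at the point $P_nx$ and with slope $P_np$, gives

$$S_n(h)\psi(x)\le E_h^n+\max_{z\in H_n,\ \|z\|\le Mh}\big[\psi(e^{hA_n}P_nx+z)-\langle p,z\rangle\big]+M(1+\|p\|)h^2,$$

where

$$E_h^n=\int_0^hF\big(e^{sA_n}P_nx,e^{(h-s)A_n^*}P_np\big)ds.$$

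Take $\psi=S_{n_{j+2}}(h)\cdots S_{n_k}(h)\Phi$ and pass to the upper limit in $n_k,\dots,n_{j+2}$. Since $n$ is fixed, the maximum is over a compact set, and $\psi$ is replaced by $w_{j+1}$ on the right.

Now enlarge the ball of $H_n$ to that of $H$, and let $n\to\infty$. By (h3) and dominated convergence, $E_h^n\to E_h(x,p)$. As $w_{j+1}$ is Lipschitz continuous, we obtain

$$w_j(x)\le G_h^+w_{j+1}(x,p).$$

Lemma 2.2, with $w_j'=v(jh,\cdot)$, gives $w_0\le v(0,\cdot)+C\sqrt h$. The same argument with lower limits and minima bounds the iterated lower limit of (3.1) from below by $v(0,\cdot)-C\sqrt h$. The first observation of the proof turns these two bounds into the assertion. ∎

**Remark** For a given problem, accuracy $\varepsilon$ on a compact set is thus reached by solving $O(\varepsilon^{-2})$ finite-dimensional equations in succession, with dimensions depending on the problem.

Assumption (h3b) can be dropped at the price of $2k$ limits. On each interval, use $F(x,P_mp)$ in $(1.1_n)$ and let $n\to\infty$ before $m\to\infty$. By (h3a) the adjoints converge weakly, which suffices after applying $P_m$.

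## 4 The Lower Bound

Fix $A,F,T$ and a point $x$, and write $v(\Phi)$ for $v(0,x)$.

A map $\Gamma:\mathcal D\to\mathbb R$ is said to be *finite-dimensional* if for each $\Phi$ there is a set $\Sigma$, the sum of a compact set and a finite-dimensional subspace, with the following property: $\Gamma(\Phi')=\Gamma(\Phi)$ whenever $\Phi'\in\mathcal D$ coincides with $\Phi$ in a neighbourhood of $\Sigma$. Since $\Sigma$ may depend on $\Phi$, adaptive procedures are included. The map need not be continuous or computable, and it may use complete knowledge of $A$ and $F$.

A *scheme of depth $k$* is a family $\Gamma_{n_1\dots n_k}$ of finite-dimensional maps. The optimal error at depth $k$ is

$$\mathcal E_k=\inf_\Gamma\ \sup_{\Phi\in\mathcal D}\ \operatorname{LIMSUP}\,|\Gamma_{n_1\dots n_k}(\Phi)-v(\Phi)|.$$

The limits are taken for each $\Phi$ separately, so no uniformity is required of them. Clearly $\mathcal E_k$ is nonincreasing.

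The scheme (3.1) has depth $k$. So has a tower of algorithms of height $k$ based on point values [3]. So has any formula

$$\sup_{i_1}\inf_{i_2}\sup_{i_3}\cdots\ \varphi_{i_1\dots i_k}(\Phi)\tag{4.1}$$

with $k$ countable index sets, in which each term depends on finitely many values of $\Phi$. To see this, restrict $i_j$ to its first $n_j$ values.

From now on we take $A=0$, $T=1$, $x=0$ and a Lipschitz Hamiltonian $F=F(p)$, and we write $\mathcal E_k(F)$. We put

$$N=k+2,\qquad d=2N-1.$$

Let $\Omega=\{0,1\}^{\mathbb N^d}$, with the product topology, and let

$$W=\{\omega\in\Omega:\ \exists s_1\,\forall s_2\,\exists s_3\cdots\exists s_d\ \ \omega_{s_1\dots s_d}=1\}.$$

Given an orthonormal family $(e_s)_{s\in\mathbb N^d}$, a nonempty bounded set $Z\subset H$ and $c>0$, we define elements of $\mathcal D$ by

$$\Phi_\omega(x)=-\min\Big\{1,\ \max\Big[\operatorname{dist}(x,Z),\ \sup_{s:\ \omega_s=0}\big(\langle x,e_s\rangle-c\big)\Big]\Big\}.\tag{4.2}$$

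**Lemma 4.1** *Suppose that $v(\Phi_\omega)\ge a$ for $\omega\in W$ and $v(\Phi_\omega)\le a-\gamma$ for $\omega\notin W$. Then $\mathcal E_k(F)\ge\gamma/2$.*

**Proof:** Let $\Gamma$ be finite-dimensional, fix $\omega$, and let $\Sigma$ correspond to $\Phi_\omega$. The set $\{y\in\Sigma:\operatorname{dist}(y,Z)\le2\}$ is precompact. On it, therefore, $\langle y,e_s\rangle\le c/2$ for all $s$ outside a finite set $I$. Within distance $\min(1,c/2)$ of $\Sigma$, the function (4.2) then depends only on the bits indexed by $I$. Hence $\omega\mapsto\Gamma(\Phi_\omega)$ is locally constant.

Recall that $\boldsymbol\Sigma^0_1$ is the class of open sets, and that $\boldsymbol\Sigma^0_{j+1}$ consists of the countable unions of complements of $\boldsymbol\Sigma^0_j$ sets. The identity

$$\{\limsup_n f_n>r\}=\bigcup_i\bigcap_m\bigcup_{n\ge m}\{f_n>r+1/i\}$$

shows that an upper limit raises the class of the strict superlevel sets by at most two. A scheme of depth $k$ with error less than $\gamma/2$ would thus give

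$$W=\{\omega:\operatorname{LIMSUP}\Gamma_{n_1\dots n_k}(\Phi_\omega)>a-\gamma/2\}\in\boldsymbol\Sigma^0_{2k+1}.$$

On the other hand, every $\boldsymbol\Sigma^0_d$ subset of the Cantor space has the form $\bigcup_{s_1}\bigcap_{s_2}\cdots\bigcup_{s_d}B_s$ with $B_s$ open and closed. It is therefore a continuous preimage of $W$, and would belong to $\boldsymbol\Sigma^0_{2k+1}$. But $d>2k+1$, and these classes increase strictly on every uncountable Polish space ([13], theorem 22.4). ∎

We now construct the Hamiltonian. Let $\mathcal T$ be the tree of finite sequences of positive integers, including the empty one. A node is even or odd according to its length, and $s^-$ denotes the parent of $s$.

A *first strategy* $\sigma$ assigns a child $\sigma(r)$ to each even node $r$. A *second strategy* $\tau$ assigns a child $\tau(s)$ to each odd node $s$. Let $[\sigma]$ be the set of nodes which can be reached from the root while obeying $\sigma$ at every even node, and define $[\tau]$ similarly. Then $[\sigma]\cap[\tau]$ is a single branch $\pi=\{\pi_0,\pi_1,\dots\}$, where $\pi_j$ has length $j$.

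If $\omega\in W$, there is a *winning* $\sigma$, meaning that $\omega_s=1$ for all $s\in[\sigma]$ of length $d$. If $\omega\notin W$, there is a *winning* $\tau$, meaning that $\omega_s=0$ for all $s\in[\tau]$ of length $d$.

Let $H=\ell^2(\mathcal T)$, with canonical basis $(e_s)$, and

$$F_*(p)=\sup_\sigma\ \inf_{s\in[\sigma],\ s\text{ odd}}\ (p_{s^-}+p_s).\tag{4.3}$$

This function is positively homogeneous, has Lipschitz constant at most $\sqrt2$, and does not depend on $k$.

**Theorem 4.2** *There is an absolute constant $C$ such that, for every $k\ge1$,*

$$\frac1{16\sqrt{k+2}}\le\mathcal E_k(F_*)\le\frac C{\sqrt k}.$$

**Proof:** The upper bound is theorem 3.1. For the lower bound, put $f_s=e_{s^-}+e_s$ for odd $s$, and

$$Z_\sigma=\operatorname{conv}\{f_s:s\in[\sigma],\ s\text{ odd}\},\qquad Z=\bigcup_\sigma Z_\sigma.$$

We use (4.2) with $c=1/4$, and verify the hypothesis of lemma 4.1 with $a=0$ and $\gamma=1/(8\sqrt N)$.

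Let $\omega\in W$ and let $\sigma$ be winning. Then $\Phi_\omega=0$ on $Z_\sigma$, and $F_*(p)\ge\inf_{f\in Z_\sigma}\langle f,p\rangle$. Lemma 2.3 gives $v(\Phi_\omega)\ge0$.

Now let $\omega\notin W$ and let $\tau$ be winning. We let the minimizing player spend his time at the first node of the play which has not yet received enough mass.

Put $h=1/(8N)$. Consider states $x=\sum x_sf_s$, where the sum is finite, $x_s\ge0$, and $s$ ranges over the odd nodes of $[\tau]$ of length at most $d$. The coefficient $x_s$ is also the $s$-th coordinate of $x$. Call such a node *full* if $x_s\ge h$. Call it *open* if all its odd proper ancestors are full, and it either is not full or has length $d$.

For every $\sigma$, the branch $[\sigma]\cap[\tau]$ contains an open node: its first odd node of length less than $d$ which is not full, or else $\pi_d$. Hence $F_*(p)\le\sup_{s\text{ open}}\langle f_s,p\rangle$ for all $p$. By lemma 2.3,

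$$S(h)\psi(x)\le\sup\big\{\psi(x+hf):f\in\operatorname{conv}\{f_s:s\text{ open for }x\}\big\}\qquad(\psi\in\mathcal D).$$

Apply this $8N$ times, starting from $x=0$. We find that $v(\Phi_\omega)$ is at most the supremum of $\Phi_\omega$ over the states with the following properties:

a) $\sum_{r\text{ even}}x_r=\sum_{s\text{ odd}}x_s=1$;

b) $x_s\le2h$ for odd $s$ of length less than $d$;

c) if $s$ is odd and $x_s>0$, all odd proper ancestors of $s$ are full.

Property b) holds because such a node receives at most $h$ in one step, and nothing once it is full.

It remains to show that $\Phi_\omega(x)\le-\gamma$ for these states. This is clear if $\operatorname{dist}(x,Z)\ge\gamma$. Otherwise $\|x-x'\|<\gamma$ for some $\sigma$ and some $x'\in Z_\sigma$. Let $\pi=[\sigma]\cap[\tau]$. Since $x$ is supported in $[\tau]$ and $x'$ in $[\sigma]$,

$$\sum_{s\notin\pi}x_s^2\le\gamma^2.\tag{4.4}$$

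We first bound the mass off the branch. Let $r\notin\pi$ be even, with $x_r>0$. Some child of $r$ has positive mass, so $r^-$ is full by c). Moreover $r=\tau(r^-)$, so that $r^-\notin\pi$ and $r^-$ determines $r$. By (4.4) there are at most $\gamma^2/h^2$ such nodes $r$. The Cauchy–Schwarz inequality and (4.4) give

$$\sum_{r\text{ even},\ r\notin\pi}x_r\le\frac{\gamma^2}h=\frac18.\tag{4.5}$$

On the branch, $\pi_{2j+1}$ is the only child of $\pi_{2j}$ in $[\sigma]$, and so $x'_{\pi_{2j}}=x'_{\pi_{2j+1}}$. Using b),

$$\sum_{j=0}^{N-1}x_{\pi_{2j}}\le\sum_{j=0}^{N-1}x_{\pi_{2j+1}}+\sqrt{2N}\,\gamma\le x_{\pi_d}+\frac14+\frac{\sqrt2}8.\tag{4.6}$$

By a), the left-hand sides of (4.5) and (4.6) add up to 1. Hence $x_{\pi_d}\ge3/8$. Since $\tau$ is winning, $\omega_{\pi_d}=0$, and $\Phi_\omega(x)\le-1/8\le-\gamma$. Lemma 4.1 completes the proof. ∎

**Remark** The theorem applies to any rule for choosing the dimensions in (3.1). Suppose that the number of intervals and all the dimensions are determined by $j$ parameters and by finite-dimensional information on $\Phi$, and that these parameters tend to infinity in succession. The result is a scheme of depth $j$. For $F_*$ its worst-case error is at least $1/(16\sqrt{j+2})$, however fast the dimensions grow.

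## 5 Smoother Hamiltonians

We keep the setting of section 4. Lemma 2.3 and the rescaling $v\mapsto\kappa v(t,x/\kappa)$ give

$$|\mathcal E_k(F)-\mathcal E_k(\tilde F)|\le\sup_{\|p\|\le1}|F-\tilde F|,\qquad\mathcal E_k(\kappa F)=\kappa\,\mathcal E_k(F)\quad(\kappa>0).\tag{5.1}$$

Adding a constant to $F$ does not change $\mathcal E_k(F)$.

Part (a) of the next theorem uses one-step bounds of the kind found in [2], and a cancellation for differences of convex functions similar to that of [16].

**Theorem 5.1** *(a) If on the unit ball $F$ is the sum of a convex and a concave Lipschitz function, then $\mathcal E_k(F)\le C_F/k$.*

*(b) Let $H=X\oplus Y$, with $X$ and $Y$ infinite-dimensional. If on the unit ball*

$$F(p,q)=\|p\|-\|q\|\qquad\text{or}\qquad F(p,q)=\tfrac12\big(\|p\|^2-\|q\|^2\big),$$

*then $\mathcal E_k(F)\ge1/(256(k+2))$.*

**Proof:** (a) There are bounded convex sets $Q_1,Q_2\subset H\times\mathbb R$ such that, on the unit ball,

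$$F(p)=\sup_{Q_1}[\langle a,p\rangle+c]+\inf_{Q_2}[\langle a,p\rangle+c].$$

Let $h=1/j$, $B=\sup_{Q_2}(\|a\|+|c|)$, and

$$U\psi(x)=\sup_{Q_1}[\psi(x+ha)+hc],\qquad V\psi(x)=\inf_{Q_2}[\psi(x+ha)+hc].$$

These operators preserve $\mathcal D$, are monotone, and commute with the addition of constants. Lemma 2.3, applied to the translates of each $Q_i$ by points of the other set, gives $UV\le S(h)\le VU$ on $\mathcal D$. Also $|V\psi-\psi|\le Bh$ on $\mathcal D$, and $(VU)^jV=V(UV)^j$. Therefore

$$(UV)^j\Phi\le S(1)\Phi\le(VU)^j\Phi\le(UV)^j\Phi+2B/j.$$

Replacing each $Q_i$ by a countable dense subset, we see that $(UV)^j\Phi(0)$ is a formula (4.1) of depth $2j$. Taking $j=\lfloor k/2\rfloor$ gives

$$\mathcal E_k(F)\le6B/k\qquad(k\ge2).\tag{5.2}$$

The case $k=1$ is covered by theorem 3.1.

(b) Identify $X$ with $\ell^2$ of the odd nodes of $\mathcal T$, and $Y$ with $\ell^2$ of the nonempty even nodes. Define a contraction $R_\sigma:Y\to X$ by $R_\sigma e_r=e_{\sigma(r)}$ for $r\in[\sigma]$, and $R_\sigma e_r=0$ otherwise. Define an isometry $R_\tau:X\to Y$ by $R_\tau e_s=e_{\tau(s)}$. With $\alpha=1/(8\sqrt N)$ and $\theta=\sqrt{1-\alpha^2}$, set

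$$Z_\sigma=\{(\alpha e_{\sigma(\emptyset)}+\theta R_\sigma b,\ b):\|b\|\le1\},\qquad Z'_\tau=\{(a,R_\tau a):\|a\|\le1\}.$$

Since $e_{\sigma(\emptyset)}$ is orthogonal to the range of $R_\sigma$, every $(a,b)\in Z_\sigma$ satisfies $\|a\|^2\le\alpha^2+\theta^2\|b\|^2$. On the unit ball we then have

$$\inf_{(a,b)\in Z_\sigma}[\langle a,p\rangle+\langle b,q\rangle]-\frac{\alpha^2}2\le F(p,q)\le\sup_{(a,b)\in Z'_\tau}[\langle a,p\rangle+\langle b,q\rangle].$$

Indeed, for the first Hamiltonian take $b=-q/\|q\|$ on the left and $a=p/\|p\|$ on the right, with $0/0=0$. For the second take $b=-q$ and $a=p$. Lemma 2.3 gives

$$\inf_{Z_\sigma}\Phi-\alpha^2/2\le v(\Phi)\le\sup_{Z'_\tau}\Phi.$$

Use (4.2) with $Z=\bigcup_\sigma Z_\sigma$ and $c=\alpha/2$. If $\sigma$ is winning, then $\Phi_\omega=0$ on $Z_\sigma$, because $d$ is odd and the $X$-components are supported in $[\sigma]$. Thus $v(\Phi_\omega)\ge-\alpha^2/2$.

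Let $\tau$ be winning and $x\in Z'_\tau$. Suppose that $\|x-x'\|<\alpha^2$ for some $x'\in Z_\sigma$. Along $\pi=[\sigma]\cap[\tau]$,

$$x'_{\pi_1}=\alpha,\qquad x_{\pi_{2j}}=x_{\pi_{2j-1}},\qquad x'_{\pi_{2j+1}}=\theta x'_{\pi_{2j}}\qquad(j\ge1).$$

It follows that

$$x_{\pi_d}\ge\theta^{N-1}\alpha-\sum_{j=1}^d|x_{\pi_j}-x'_{\pi_j}|\ge(1-N\alpha^2)\alpha-\sqrt{2N}\,\alpha^2\ge\tfrac34\alpha.$$

Hence $\Phi_\omega(x)\le-\alpha/4\le-\alpha^2$. If there is no such $x'$, then $\Phi_\omega(x)\le-\alpha^2$ directly. Thus $v(\Phi_\omega)\le-\alpha^2$, and lemma 4.1 applies with $\gamma=\alpha^2/2$. ∎

**Corollary 5.2** *Let $F=F(p)$ be Lipschitz continuous and twice Fréchet differentiable at a point $p_0$ with $\|p_0\|<1$. If the essential spectrum of $\nabla^2F(p_0)$ contains a positive and a negative number, then $\mathcal E_k(F)>0$ for every $k$.*

**Proof:** For some $\kappa>0$, the spectral subspaces $X$ and $Y$ of the Hessian for $[\kappa,\infty[$ and $]-\infty,-\kappa]$ are infinite-dimensional. Let $J:X\oplus Y\to H$ be given by $\sqrt\kappa\,|\nabla^2F(p_0)|^{-1/2}$, so that $\|J\|\le1$. As $\delta\to0$, the functions

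$$F_\delta(\xi)=\frac{F(p_0+\delta J\xi)-F(p_0)-\delta\langle\nabla F(p_0),J\xi\rangle}{\kappa\delta^2}$$

converge uniformly on the unit ball to the quadratic Hamiltonian of theorem 5.1. By (5.1), $\mathcal E_k(F_\delta)>0$ for small $\delta$.

If $w$ is a viscosity solution for $F_\delta$ with datum in $\mathcal D$, then

$$\langle p_0,x\rangle+(1-t)F(p_0)+\kappa\delta^2\,w\Big(t,\frac{J^*(x-t\nabla F(p_0))}{\kappa\delta}\Big)$$

is one for $F$, with datum in $\mathcal D$ when $\delta\le1-\|p_0\|$. This substitution turns a scheme for $F$ into one of the same depth for $F_\delta$. Hence $\mathcal E_k(F)\ge\kappa\delta^2\mathcal E_k(F_\delta)$. ∎

For $0<\nu\le1$, let $\mathcal F_\nu$ be the class of $C^1$ Hamiltonians $F(p)$ with $\|\nabla F\|\le1$ and $\|\nabla F(p)-\nabla F(q)\|\le\|p-q\|^\nu$.

**Theorem 5.3** *Let $H$ be infinite-dimensional. There are absolute constants $c,C>0$ such that, for $k\ge2$,*

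$$c\,k^{-(1+\nu)/2}\le\sup_{F\in\mathcal F_\nu}\mathcal E_k(F)\le C\,k^{-(1+\nu)/2}.$$

**Proof:** Let $F\in\mathcal F_\nu$, normalized by $F(0)=0$. Put $\delta=k^{-1/2}$, $\lambda=\delta^{\nu-1}\ge1$, and

$$\tilde F(p)=\inf_{\|q\|\le1}\big[F(q)+\langle\nabla F(q),p-q\rangle+\lambda\|p-q\|^2\big]\qquad(\|p\|\le1),$$

with any Lipschitz extension outside the unit ball. Since $r^{1+\nu}-\lambda r^2\le\delta^{1+\nu}$ for $r\ge0$, we have $F-\delta^{1+\nu}\le\tilde F\le F$ on that ball. Moreover $\tilde F-\lambda\|p\|^2$ is there an infimum of affine functions $\langle a,p\rangle+c$ with $\|a\|+|c|\le6\lambda$. By (5.1) and (5.2),

$$\mathcal E_k(F)\le\delta^{1+\nu}+36\lambda/k=37k^{-(1+\nu)/2}.$$

For the lower bound we use the regularization of Lasry and Lions [15]. For each $\delta>0$, a bounded $\sqrt2$-Lipschitz function on a Hilbert space is within $C_0\delta$ of a $\sqrt2$-Lipschitz function whose gradient is $1/\delta$-Lipschitz, where $C_0$ is absolute. Apply this to $F_*$ truncated at $\pm2$, and call the result $G$. Then

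$$\|\nabla G(p)-\nabla G(q)\|\le\min(3,\|p-q\|/\delta),$$

so that $\delta^\nu G/3\in\mathcal F_\nu$ for $\delta\le1$. By (5.1) and theorem 4.2,

$$\mathcal E_k(\delta^\nu G/3)\ge\frac{\delta^\nu}3\Big(\frac1{16\sqrt N}-C_0\delta\Big).$$

It remains to take $\delta$ equal to a small multiple of $N^{-1/2}$. ∎

## 6 General Remarks and Examples

Theorem 3.1 gives no rate with respect to the dimensions $n_j$. The improved orders of section 5 are proved only for $A=0$ and $F=F(p)$, and second order equations are not treated.

The order $k^{-1/2}$ also has a meaning in large finite dimension, where no limits are taken. Following the analogy of Sipser [18], we replace Borel classes by Boolean circuits.

A *min–max formula of depth $k$* is a finite rooted tree of height at most $k$. Its inner nodes take maxima or minima, and each leaf is an arbitrary function of the value of $\Phi$ at one prescribed point. Its *size* is the number of leaves, and its *error* is its largest deviation from $v(\Phi)$ on $\mathcal D$.

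**Theorem 6.1** *Let $H=\mathbb R^n$, $A=0$, $T=1$ and $k\ge2$.*

*(a) Every 2-Lipschitz Hamiltonian $F(p)$ admits a min–max formula of depth $k$, size at most $(Ck)^{kn}$ and error at most $C/\sqrt k$, with $C$ absolute.*

*(b) There is $c_k>0$ with the following property. For all large $n$ there is a 2-Lipschitz Hamiltonian $F(p)$ for which every min–max formula of depth $k$ with error less than $1/(32\sqrt{k+2})$ has size at least $\exp(\exp(c_kn))$.*

**Proof:** (a) Let $h=1/\lfloor k/2\rfloor$. Let $q$ and $b$ range over $h$-nets of the balls of radii 1 and 2, each with at most $(5/h)^n$ points. For $\|p\|\le1$,

$$\max_q\min_b[F(q)+\langle b,p-q\rangle]=F(p)+O(h).$$

The recursion

$$w_j(x)=\max_q\min_b\big[w_{j+1}(x+hb)+hF(q)-h\langle q,b\rangle\big],$$

started from $\Phi$, therefore satisfies both inequalities (2.3) for $\|p\|\le1$. Unfolding it gives the formula, and lemma 2.2 bounds its error.

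(b) Restrict $\mathcal T$ to sequences of length at most $d$ with entries at most $m$. Put $\mu=1/(2000N)$. Choosing vectors with independent random entries $\pm n^{-1/2}$ and using Hoeffding's inequality, we find unit vectors $u_s\in\mathbb R^n$, one for each node, with $|\langle u_s,u_r\rangle|\le\mu$ for $s\ne r$. This is possible with $m\ge e^{c'n}$, where $c'>0$ depends only on $k$.

Define a linear map by $Je_s=u_s$, and put $F(p)=\sup_\sigma\inf_s\langle Jf_s,p\rangle$, as in (4.3). Define $\Phi_\omega$ by (4.2), with $JZ$, $u_s$ and $c=1/4$.

The states $x,x'$ in the proof of theorem 4.2 have $\ell^1$ norm 2. Hence

$$\|J(x-x')\|^2\ge\|x-x'\|^2-16\mu,\qquad|\langle Jx,u_s\rangle-x_s|\le2\mu.$$

That proof did not use infinite branching to obtain the gap. It now gives $v(\Phi_\omega)\ge0$ if

$$\bigvee_{s_1\le m}\ \bigwedge_{s_2\le m}\cdots\bigvee_{s_d\le m}\omega_s\tag{6.1}$$

equals 1, and $v(\Phi_\omega)\le-1/(16\sqrt N)$ otherwise.

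Each value $\Phi_\omega(z)$ depends on at most 160 bits. Indeed, it equals $-1$ unless $\|z\|\le3$. In that case, if $l$ vectors $u_s$ satisfy $\langle z,u_s\rangle>1/4$, then $l/4\le3\sqrt{l+\mu l^2}$, so $l\le160$.

Compare every node of a formula with the threshold $-1/(32\sqrt N)$. Maxima and minima become OR and AND gates, and each leaf becomes a circuit of depth two and bounded size. A formula with the stated error and size $R$ thus yields a circuit for (6.1) of depth $k+2<d$, with $O(kR)$ gates.

By Håstad's theorem [12], for fixed $d$ and large $m$, every circuit of depth less than $d$ for (6.1), made of unbounded AND and OR gates over the variables and their negations, has at least $\exp(m^{c''})$ gates, with $c''=c''(d)>0$. (The function used in [12] is obtained from (6.1) by fixing variables and, if necessary, negating inputs and output.) The assertion follows. ∎

**Example 1** *The Counterexample of Crandall and Lions*

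We take the example of [7], part III, in the form discussed in [10]. Let $H=\ell^2(\mathbb Z\setminus\{0\})$, $A=0$, $T=1$, and

$$U=\{u:\|u\|\le1,\ u_i=u_{-i}\},\qquad F(p)=\inf_{u\in U}\langle u,p\rangle,\qquad\Phi(x)=\sum_{i\ge1}(x_i^2-x_{-i}^2).$$

Trajectories from the origin stay in the unit ball, so $\Phi$ may be made Lipschitz continuous by changing it outside that ball. Let $H_n$ be spanned by the $e_i$ with $-n-1\le i\le n$. The exact value is $v(0,0)=0$. Equation $(1.1_n)$ corresponds to the control set $P_nU$, which contains $e_{-n-1}/\sqrt2$, and it gives $-1/2$ for every $n$.

Ferretti repairs this example by changing the discrete control set. Theorem 3.1 shows that restarting also repairs it, with the Hamiltonian unchanged.

The error of (3.1) is here really of order $k^{-1/2}$. Let $k$ be even and $n_1<\dots<n_k$. On the $j$-th interval, for $j\le k/2$, use the control $e_{-n_j-1}/\sqrt2$. Afterwards use

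$$k^{-1/2}\sum_{j\le k/2}(e_{n_j+1}+e_{-n_j-1}).$$

Evaluating $\Phi$ at the final state gives $v_{n_1\dots n_k}(0)\le-(8k)^{-1/2}$.

**Example 2** *A Game for the Wave Equation, Finite Element Approximation*

Consider $y''=\Delta y+B_1a+B_2b$ on a bounded polygonal domain, with homogeneous Dirichlet conditions. The opposing controls $a,b$ range over balls of $L^2$, and $B_1,B_2$ are bounded operators on $L^2$, not necessarily compact. The running and terminal costs are arbitrary Lipschitz functions on $H=H_0^1\times L^2$.

In the energy inner product, both $A$ and its conforming finite element approximations $A_n$ are skew-adjoint. The corresponding groups converge strongly for positive and negative times as the mesh is refined (see [17]). Thus (h3) holds with $K=1$, and theorem 3.1 applies to the value of the game. No spatial regularity of the controls is needed.
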